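# Estimating a Task Prior from Finitely Many Labels – a Kernel Extrapolation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian transfer learning, tasks are classifiers drawn from an unknown prior over a class of VC dimension $d$, and each task is seen through a few labeled examples. Yang, Hanneke and Carbonell asked how fast an $\alpha$-Hölder prior can be estimated from a total of $N$ labels, how the labels should be divided among tasks, and how the risk depends on the number of examples per task.

We answer the first two questions up to constants. The minimax risk is $N^{-\alpha/(d+1+2\alpha)}$. It is attained with about $N^{1/(d+1+2\alpha)}$ examples per task, and neither adaptive allocation nor membership queries improve it.

For the third question, we show that $n$ tasks with $m\ge d$ examples each give minimax risk
$$n^{-\alpha/(d+2\alpha)}+(nm^{2d})^{-\alpha/(3d+2\alpha)},$$
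up to one logarithmic factor, over classes that embed in maximum classes. These include halfspaces and polynomial threshold functions. For arbitrary VC classes we determine the exponent only within a factor $5/3$.

Our estimator is a kernel density estimate whose kernel needs more labels than a task provides. The main step is to simulate this kernel without bias from the labels that are available.

## 1 Introduction

A learner that faces many related tasks can benefit from knowing their distribution. If it knows this prior to small total variation error, it can solve any later Bayesian decision problem with bounded cost almost optimally. However, past tasks are usually seen only through labeled examples, and labels are costly. One must therefore choose between *more tasks* and *more examples per task*.

Yang, Hanneke and Carbonell [2] showed that $d$ examples per task identify a prior over a class of VC dimension $d$. For $\alpha$-Hölder priors and $n$ such tasks, they later bounded the minimax risk [3] between
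$$\Omega\Big(n^{-\frac{\alpha}{2(d+\alpha)}}\Big)\qquad\text{and}\qquad\tilde O\Big(n^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\Big).\tag{1}$$
They left open three questions about larger samples:

1. What is the optimal rate with $N$ examples in total, taken from any number of tasks?
2. Which number $m$ of examples per task is best for a given total $nm$?
3. How does the risk with $n$ tasks vary with $m$?

We take our approach from the work of Rimon, Tamar and Adler [1] on meta reinforcement learning. They place a kernel on each training task and use the smoothed distribution as the prior. The number of tasks needed is then governed by the bandwidth and by the dimension of the task space. Their analysis assumes that the parameters of each training task are observed, whereas here a task is only located up to its version space.

We therefore use the version space of $k$ examples as a kernel of bandwidth $1/k$. Taking $k=m$ is optimal for a fixed budget. When tasks are plentiful and short, the best bandwidth is much finer than any single task can resolve, and the kernel cannot be evaluated. We prove that any bounded statistic of $k$ labels has an unbiased estimate from $m<k$ labels, of magnitude $O((k/m)^{2d})$. For maximum classes, an explicit extrapolation formula reduces this to $O((k/m)^d)$ in root mean square.

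To illustrate, consider thresholds on $[0,1]$ with a Lipschitz prior. Each task locates its threshold only to within about $1/m$. Nevertheless, the prior can be estimated with error $n^{-1/3}+(nm^2)^{-1/5}$. Until $m$ reaches $n^{1/3}$, doubling the examples per task is worth about as much as quadrupling the tasks. With $N$ labels, one should take $N^{1/4}$ from each of $N^{3/4}$ tasks, and the error is $N^{-1/4}$.

Theorem 10 settles Questions 1 and 2 for all VC classes. Corollary 9 answers Question 3, up to a logarithm and even with unequal sample sizes, for classes that embed in maximum classes. For other classes a gap remains in Question 3.

## 2 Background

We fix notation and recall the facts about VC classes that we use.

**Notations:** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm. For $u,v\in\{0,1\}^k$, the Hamming distance is $|u-v|$, the restriction of $v$ to $S$ is $v|_S$, and $v^A$ is $v$ with the coordinates in $A$ flipped. The constants $c,C>0$ depend only on $d$ and on the Hölder parameters $L,\alpha$, and may change between occurrences.

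### 2.1 VC Classes

Let $\mathbb C$ be a class of functions $h:\mathcal X\to\{0,1\}$, and let $\mathcal D$ be a distribution on $\mathcal X$. Put $\rho(h,g)=\mathcal D(h\neq g)$. For $x\in\mathcal X^k$, let $h|_x=(h(x_1),\dots,h(x_k))$ and $\mathbb C|_x=\{h|_x:h\in\mathbb C\}$. The *one-inclusion graph* of $V\subseteq\{0,1\}^k$ joins the elements of $V$ at Hamming distance one.

**Theorem 1.** *(a) [Haussler, Littlestone and Warmuth [4]] If $V$ has VC dimension at most $d$, its one-inclusion graph has an orientation with all out-degrees at most $d$.*

*(b) [Haussler [5]] If $\mathbb C$ has VC dimension at most $d$ and $0<\epsilon\le1$, a subset of $\mathbb C$ with pairwise $\rho$-distances at least $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ elements.*

### 2.2 Maximum Classes

A class $V\subseteq\{0,1\}^k$ of VC dimension $d'$ is *maximum* if $|V|=\sum_{i\le d'}\binom ki$, the largest size allowed by Sauer's lemma. Kuzmin and Warmuth [7] introduced *representation maps* to compress such classes. We need the following properties of these maps.

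**Theorem 2.** *[Chalopin, Chepoi, Moran and Warmuth [6], Sections 5 and 6] Let $V\subseteq\{0,1\}^k$ be a maximum class of VC dimension at most $d$. One can assign to each $u\in V$ a set $r(u)\subseteq[k]$ of size at most $d$ such that:*

*(a) $u^A\in V$ for every $A\subseteq r(u)$;*

*(b) distinct $u,v\in V$ differ on some coordinate in the symmetric difference $r(u)\,\triangle\, r(v)$.*

## 3 Problem Statement

We follow the setting of [3]. An *environment* is a tuple $E=(\mathcal X,\mathcal D,\mathbb C,\pi_0)$, known to the learner. Here $\mathbb C$ has VC dimension at most $d$, with $d\ge1$, and $\pi_0$ is a reference probability measure on the Borel sets of $(\mathbb C,\rho)$. We assume that $(h,x)\mapsto h(x)$ and $x\mapsto\mathbb C|_x$ are measurable. The unknown prior has a density $f$ with respect to $\pi_0$, and the following holds throughout.

**Assumption 1.** *For given $L>0$ and $0<\alpha\le1$, we have $|f(h)-f(g)|\le L\rho(h,g)^\alpha$ for all $h,g\in\mathbb C$.*

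Two examples will recur.

**Example 1.** [Linear classes] Fix $\phi:\mathcal X\to\mathbb R^d$ and $b:\mathcal X\to\mathbb R$, and let $h_\theta(x)=\mathbf 1[\langle\theta,\phi(x)\rangle\ge b(x)]$ for $\theta\in\mathbb R^d$. Halfspaces, balls and polynomial threshold functions have this form.

**Example 2.** [Product of thresholds] Let $\mathcal D$ be uniform on $[d]\times[0,1]$, let $h_\theta(l,z)=\mathbf 1[\theta_l\ge z]$ for $\theta\in[0,1]^d$, and let $\pi_0$ be uniform. This is a subclass of a linear class, and $\rho(h_\theta,h_{\theta'})=\frac1d\sum_l|\theta_l-\theta'_l|$.

### 3.1 The Learning Problem

Tasks $h_1,h_2,\dots$ are drawn independently from the prior. An example from task $t$ is a pair $(X,h_t(X))$, where $X\sim\mathcal D$ is independent of everything else. The loss of an estimate is $\|\widehat f-f\|_1=\int|\widehat f-f|\,d\pi_0$, which for densities is twice the total variation distance.

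In a *fixed design* $\mathbf m=(m_1,\dots,m_n)$, the learner receives $m_t$ examples from task $t$. The minimax risk is
$$\mathcal R(E,\mathbf m)=\inf_{\widehat f}\sup_f\mathbb E\|\widehat f-f\|_1 .$$
We write $\mathcal R(E,n,m)$ when all $m_t$ equal $m$.

In the *budgeted problem*, the learner has $N$ rounds. In each round it selects a task, new or previously visited, based on everything seen so far, and receives one example from it. Let $\mathcal B(N)$ be the supremum over environments of the resulting minimax risk. Let $\mathcal B_{\rm query}(N)\le\mathcal B(N)$ be the same quantity when the learner may also choose the point to be labeled.

## 4 Estimation Bounds

Fix an integer $k\ge1$, the inverse bandwidth. Take a maximal $1/k$-separated subset of $\mathbb C$ and form its Voronoi cells, discarding those of $\pi_0$-measure zero. By Theorem 1(b), this gives bins $B_1,\dots,B_J$ of diameter at most $2/k$, with $J\le Ck^d$.

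For $x\in\mathcal X^k$ and $y\in\{0,1\}^k$, define the kernel $K(x,y)\in\mathbb R^J$ by
$$K(x,y)_j=\pi_0\big(B_j\mid\{g:g|_x=y\}\big).$$
Set $K(x,y)=0$ if the conditioning event is null. In all cases $\|K(x,y)\|\le1$. The smoothed prior is
$$\bar f=\sum_j\frac{p_j}{\pi_0(B_j)}\mathbf 1_{B_j},\qquad p=\mathbb E\,K(x,h|_x),$$
where $h$ is drawn from the prior and $x\sim\mathcal D^k$.

We first bound the bias. The proof, in Appendix A.2, uses the fact that the smoothing preserves $\pi_0$ and moves a task by $O(d/k)$ on average. No regularity of $\pi_0$ is needed.

**Lemma 3.** *We have $\|\bar f-f\|_1\le L\big((2d+2)/k\big)^\alpha$.*

It remains to estimate $p$ from tasks that may have fewer than $k$ examples. Let $V\subseteq\{0,1\}^k$ and $F:V\to\mathbb R^J$. An *$m$-label simulator* of $F$ is a random pair $(S,G)$, with $S\subseteq[k]$, $|S|\le m$ and $G:V|_S\to\mathbb R^J$, such that
$$\mathbb E\,G(v|_S)=F(v)\qquad\text{for every }v\in V.$$
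We also require that the law of $S$ depend only on $k$ and $m$. This lets us place the random examples of a task at the positions in $S$.

**Lemma 4.** *Let $V\subseteq\{0,1\}^k$ have VC dimension at most $d$, let $d\le m<k$, and let $\max\|F\|\le1$. Then $F$ has an $m$-label simulator with $\max\|G\|\le C(k/m)^{2d}$.*

The proof, in Appendix A.3, removes one label at a time, using the orientation of Theorem 1(a).

For an exponent $s$, give task $t$ the weight $w_t=\min\{1,m_t/k\}^{2s}$ if $m_t\ge d$, and $w_t=0$ otherwise. The *effective number of tasks* is
$$n_s(k)=\sum_t w_t .$$
The estimator uses the tasks of positive weight as follows.

1. If $m_t\ge k$, let $\Psi_t$ be the kernel evaluated at the first $k$ examples of task $t$.
2. If $m_t<k$, draw $S$ and place $|S|$ examples of task $t$ at the positions in $S$. Complete $x\in\mathcal X^k$ with fresh unlabeled draws from $\mathcal D$. Draw $G$, given $S$, from the $m_t$-label simulator of $K(x,\cdot)$. Let $\Psi_t$ be its value at the observed labels.
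3. Set $\widehat p=\sum_tw_t\Psi_t/n_s(k)$, and output $\widehat f=\sum_j\widehat p_j\mathbf 1_{B_j}/\pi_0(B_j)$.

**Theorem 5.** *Let $s=2d$. For every environment, every fixed design and every $k$ with $n_s(k)>0$,*
$$\mathbb E\|\widehat f-f\|_1\le C\left(k^{-\alpha}+\sqrt{\frac{k^d}{n_s(k)}}\right).\tag{2}$$
*In particular, for $m\ge d$,*
$$\mathcal R(E,n,m)\le C\Big(n^{-\frac{\alpha}{d+2\alpha}}+(nm^{2s})^{-\frac{\alpha}{d+2s+2\alpha}}\Big).\tag{3}$$

The proof is in Appendix A.5. The bound (2) has the usual form for kernel density estimation, with $n_s(k)$ in place of the sample size. Already at $m=d$, the exponent $\alpha/(5d+2\alpha)$ improves on the exponent of order $\alpha^2/d^2$ in (1).

**Remark 1.** The estimate $\widehat f$ may be signed. Replacing it by a nearly closest density that satisfies Assumption 1 increases the error by at most a constant factor. By the argument of [1, Lemma 3], a policy that is Bayes optimal for this density has regret at most twice its $L_1$ error, in any problem with total cost in $[0,1]$.

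### 4.1 Bounds for Classes that Embed in Maximum Classes

The exponent in Lemma 4 can be halved under a combinatorial assumption, which does not restrict $\mathcal D$ or $\pi_0$.

**Assumption 2.** *For every $k$ and $x\in\mathcal X^k$, the set $\mathbb C|_x$ is contained in a maximum class of VC dimension at most $d$.*

It is known that linear classes have this property (see [9]). Indeed, choose one $\theta$ for each pattern in $\mathbb C|_x$, and lower the offsets slightly so that all the inequalities become strict. Then perturb the $k$ hyperplanes into general position. Every pattern survives, and the cells of such an arrangement form a maximum class.

Let $V$ be a maximum class, with $r$ as in Theorem 2. For $0<q<1$, $R\subseteq[k]$ and $y\in V|_R$, define
$$G_R(y)=\sum_{\substack{u\in V:\ r(u)\subseteq R\\ u|_R=y}}q^{-|r(u)|}\sum_{A\subseteq r(u)}(q-1)^{|A|}F(u^A).\tag{4}$$
The outer sum has at most one term. The formula thus decodes the observed labels to a single pattern $u$, and extrapolates $F$ from the cube attached to $u$.

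**Lemma 6.** *Let $V\subseteq\{0,1\}^k$ be a maximum class of VC dimension at most $d$, and let $\max\|F\|\le1$. If $R$ contains each coordinate independently with probability $q$, then*
$$\mathbb E\,G_R(v|_R)=F(v)\ \text{ for all }v\in V,\qquad\max\|G_R\|\le(2/q)^d.$$
*For $d\le m<k$, the function $F$ has an $m$-label simulator with $\mathbb E\max\|G\|^2\le C(k/m)^{2d}$.*

The proof is in Appendix A.4. Using this simulator in Step 2 gives the following.

**Theorem 7.** *Under Assumption 2, the bounds (2) and (3) hold with $s=d$.*

We next show that this exponent is the right one. Put $u_t=\min\{1,m_t/k\}$ and
$$\widetilde n(k)=\sum_{t:\,m_t\ge d}\big(u_t^2\log(e/u_t)\big)^d ,$$
which differs from $n_d(k)$ only by the logarithms.

**Theorem 8.** *Let $E_0$ be the environment of Example 2. For every fixed design and every integer $k\ge1$ with $\widetilde n(k)\le k^{d+2\alpha}$, we have $\mathcal R(E_0,\mathbf m)\ge ck^{-\alpha}$.*

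**Corollary 9.** *For a fixed design with $n$ tasks, let $k_*$ be the least positive integer with $n_d(k_*)\le k_*^{d+2\alpha}$. Taking the supremum over environments that satisfy Assumption 2,*
$$\frac{c\,k_*^{-\alpha}}{\log^\alpha(en)}\le\sup_E\mathcal R(E,\mathbf m)\le Ck_*^{-\alpha}.$$
*If all $m_t$ equal $m\ge d$, then $k_*^{-\alpha}$ is within constant factors of*
$$n^{-\frac{\alpha}{d+2\alpha}}+(nm^{2d})^{-\frac{\alpha}{3d+2\alpha}} .$$

Both statements are proved in Appendix A.6. In words, at resolution $1/k$, a task with $d\le m\le k$ examples is worth about $(m/k)^{2d}$ fully observed tasks.

**Remark 2.** Theorem 8 also gives a bound with no logarithm: for all $n,m\ge1$,
$$\mathcal R(E_0,n,m)\ge c\max\Big\{n^{-\frac{\alpha}{d+2\alpha}},\ (nm^{3/2})^{-\frac{\alpha}{d+2\alpha+3/2}}\Big\}.\tag{5}$$
Together with Theorem 5, this locates the point at which longer tasks stop helping. Over all VC classes, the full-information rate $n^{-\alpha/(d+2\alpha)}$ is attained if and only if $m=\Omega(n^{1/(d+2\alpha)})$.

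### 4.2 Bounds for a Total Budget of Labels

We can now answer Questions 1 and 2. Assumption 2 is not needed.

**Theorem 10.** *For all $N\ge1$,*
$$cN^{-\frac{\alpha}{d+1+2\alpha}}\le\mathcal B_{\rm query}(N)\le\mathcal B(N)\le CN^{-\frac{\alpha}{d+1+2\alpha}}.$$
*The upper bound is attained by a fixed design with $m=\lceil N^{1/(d+1+2\alpha)}\rceil$. Moreover, if $nm\le N$ and $m=\tau N^{1/(d+1+2\alpha)}$, then*
$$\mathcal R(E_0,n,m)\ge c\,\max\{\tau,1/\tau\}^{\frac{\alpha}{2d+4\alpha+3}}\;N^{-\frac{\alpha}{d+1+2\alpha}}.$$
*Thus no other order of $m$ is optimal.*

Compared with observing $N$ tasks directly, paying for labels adds exactly one to the dimension. The lower bound, proved in Appendix A.7, uses a class in which a task reveals nothing about the prior until $d$ hidden points have all been found.

## 5 Related Work

Learning a prior from a sequence of tasks goes back at least to Baxter [13]. The problem studied here is due to Yang, Hanneke and Carbonell [2, 3]. Besides (1), they proved the lower bound $n^{-\alpha/(d+2\alpha)}$ for unlimited examples per task. We know of no published rates for intermediate $m$ or for a total budget. Our construction in Appendix A.7 adapts their parity construction to adaptive queries.

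The plan of smoothing training tasks with a kernel and then acting on the estimated prior is that of Rimon et al. [1]. Replacing a kernel by an unbiased estimate from indirect data is the principle of deconvolution estimators [11]. The bound on the Gibbs classifier used in Lemma 3 is known [5, 8]. For $d=1$, Example 2 is the interval censoring model, where a logarithmic gain from close pairs of observations is also familiar [14].

Every function on a class of VC dimension $d$ is a polynomial of degree at most $d$ [10]. Lemmas 4 and 6 are quantitative forms of this fact, with a cost that decreases as more labels are available. Bounded inverses of the erasure channel are also central to lossy population recovery [12], where the support is unrestricted and the inverse is approximate. Representation maps were developed for sample compression [6, 7]. To our knowledge, the identity in Lemma 6 is new.

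Trade-offs between the number of sources and the samples per source are known for mixtures of discrete distributions in transportation distance [15], and were recently studied in an operator learning model of pretraining [16]. These results do not cover priors over VC classes.

## 6 Discussion & Future Work

We determined the minimax rate for estimating a Hölder prior over a VC class from a budget of labels, and the allocation that attains it. With a fixed budget, the best choice is to learn each task to the resolution of the kernel. When sample sizes cannot be chosen, short tasks remain useful through extrapolation, and for linear classes we found their value up to a logarithm.

The main remaining question is whether the exponent $2d$ in Lemma 4 can be replaced by $d$ for every VC class. This would extend Corollary 9 to all environments. It would also be interesting to allow label noise, and to choose the bandwidth without knowing $\alpha$.

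## References

[1] Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks – a density estimation approach. *NeurIPS*, 2022.

[2] L. Yang, S. Hanneke, J. Carbonell. A theory of transfer learning with applications to active learning. *Machine Learning*, 2013.

[3] L. Yang, S. Hanneke, J. Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *ALT*, 2015. arXiv:1505.05231.

[4] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[5] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.

[6] J. Chalopin, V. Chepoi, S. Moran, M. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *J. Computer and System Sciences*, 2022.

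[7] D. Kuzmin, M. Warmuth. Unlabeled compression schemes for maximum classes. *JMLR*, 2007.

[8] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[9] S. Ben-David, A. Litman. Combinatorial variability of Vapnik–Chervonenkis classes with applications to sample compression schemes. *Discrete Applied Mathematics*, 1998.

[10] P. Frankl, J. Pach. On the number of sets in a null t-design. *European J. Combinatorics*, 1983.

[11] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

[12] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[13] J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 1997.

[14] P. Groeneboom, J. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

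[15] J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

[16] Understanding tabular foundation model via operator learning. arXiv:2612.44279.

## A Appendix

### A.1 Limitations

Question 3 is not fully settled for arbitrary VC classes. For them, the second term of the risk lies between $(nm^{2d})^{-\alpha/(3d+2\alpha)}$, up to a logarithm, and $(nm^{4d})^{-\alpha/(5d+2\alpha)}$. The exponents differ by a factor of at most $5/3$.

Our rates are worst case over environments. As in [3], the environment in the budget lower bound depends on the sample size. The constants grow at least exponentially in $d$, and we make no claim about running time.

### A.2 The Bias of the Kernel

*Proof of Lemma 3.* Draw $h\sim\pi_0$ and $x\sim\mathcal D^k$ independently. Draw $g$ from $\pi_0$ conditioned on $g|_x=h|_x$. Then draw $g'$ from $\pi_0$ conditioned on the bin of $g$. Both $g$ and $g'$ have law $\pi_0$.

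Since the prior has density $f$, we have $p_j=\mathbb E[f(h)\mathbf 1(g\in B_j)]$. Given its bin, $g'$ is independent of $h$. Hence $\bar f(g')=\mathbb E[f(h)\mid g']$, and Jensen's inequality gives
$$\|\bar f-f\|_1\le\mathbb E|f(h)-f(g')|\le L\big(\mathbb E\rho(h,g)+2/k\big)^\alpha .$$

To bound $\mathbb E\rho(h,g)$, add a test point $x_{k+1}\sim\mathcal D$. Given the $k+1$ points, let $P$ be the law of the label pattern of $h$. Orient the one-inclusion graph of the support of $P$ as in Theorem 1(a). The classifiers $h$ and $g$ disagree at $x_{k+1}$ exactly when their patterns form an edge in direction $k+1$. By exchangeability of the points,
$$\mathbb E\rho(h,g)=\frac1{k+1}\,\mathbb E\sum_{u\to v}\frac{2P(u)P(v)}{P(u)+P(v)}\le\frac2{k+1}\,\mathbb E\sum_{u\to v}P(u)\le\frac{2d}{k+1}.$$
Substituting this bound proves the lemma. ∎

### A.3 Simulation for Arbitrary VC Classes

*Proof of Lemma 4.* We first remove one coordinate. Let $V\subseteq\{0,1\}^j$ have VC dimension at most $d$, with $j>d$. We construct functions $F_1,\dots,F_j$, with $F_i$ not depending on coordinate $i$, such that on $V$
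$$F=\frac1j\sum_{i=1}^jF_i,\qquad\max\|F_i\|\le b_j\max\|F\|.$$
Here $b_j=j/(j-2d)$ for $j>2d$, and $b_j=j2^{j+1}$ for $d<j\le2d$. By scaling, assume $\max\|F\|\le1$.

*Case $j>2d$.* Orient the one-inclusion graph as in Theorem 1(a). Let $\eta_i(v)$ be the head of the edge at $v$ in direction $i$, or $v$ itself if there is no such edge. Both endpoints of an edge have the same image, so $\eta_i(v)$ is determined by the coordinates other than $i$.

Define the linear operator
$$(TU)(v)=\frac1j\sum_iU(\eta_i(v)).$$
For each $v$, at most $d$ indices have $\eta_i(v)\ne v$. Therefore $\max\|U-TU\|\le(2d/j)\max\|U\|$. The series $U=\sum_{a\ge0}(I-T)^aF$ converges, solves $TU=F$, and satisfies $\max\|U\|\le j/(j-2d)$. Take $F_i=U\circ\eta_i$.

*Case $d<j\le2d$.* Some $z\in\{0,1\}^j$ is not in $V$. Extend $F$ by zero outside $V\cup\{z\}$, and choose $F(z)$ so that $\sum_v(-1)^{v_1+\dots+v_j}F(v)=0$. Then $\|F(z)\|\le2^j$. In the Fourier expansion $F=\sum_A\widehat F(A)\chi_A$, every coefficient has norm at most $2$, and $\widehat F([j])=0$. Assign each $A\ne[j]$ to an index $i(A)\notin A$, and take
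$$F_i=j\sum_{A:\,i(A)=i}\widehat F(A)\chi_A .$$

Now start from $j=k$. Repeatedly delete a uniformly random coordinate $i$, replacing $F$ by $F_i$ and $V$ by its projection, until $m$ coordinates remain. Projection does not increase the VC dimension, and each step preserves the expected value at every $v$. The remaining set $S$ is a uniform $m$-subset of $[k]$.

The final function has norm at most $\prod_{j=m+1}^kb_j$. The factors with $j\le2d$ contribute a constant. Let $m_0=\max\{m,2d\}$. The other factors, if there are any, contribute
$$\prod_{j=m_0+1}^k\frac j{j-2d}=\binom k{2d}\Big/\binom{m_0}{2d}\le(ek/m)^{2d}.$$
This proves the lemma. ∎

### A.4 The Extrapolation Identity

*Proof of Lemma 6.* Two distinct patterns in the outer sum of (4) would agree on the union of their sets $r(\cdot)$, contradicting Theorem 2(b). So there is at most one, and
$$\max\|G_R\|\le\big((2-q)/q\big)^d\le(2/q)^d.$$
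All values $F(u^A)$ are defined, by Theorem 2(a).

*Two inverse matrices.* Define square matrices indexed by $V$:
$$M[u,v]=\mathbf 1\big[u|_{r(u)}=v|_{r(u)}\big],\qquad D[w,u]=\begin{cases}(-1)^{|A|}&\text{if }w=u^A\text{ with }A\subseteq r(u),\\0&\text{otherwise.}\end{cases}$$
Then
$$(MD)[u,v]=\sum_{A\subseteq r(v)}(-1)^{|A|}M[u,v^A].$$
There are three cases.

- If some $i\in r(v)$ is not in $r(u)$, the terms $A$ and $A\triangle\{i\}$ cancel, and the sum is $0$.
- If $r(v)\subseteq r(u)$ and $u\ne v$, then $u$ and $v$ differ on $r(u)\setminus r(v)$ by Theorem 2(b). Every term is then $0$.
- If $u=v$, only $A=\emptyset$ contributes, and the sum is $1$.

Hence $MD=I$. Since the matrices are square, $DM=I$ as well.

*Unbiasedness.* Fix $v\in V$. A pattern $u$ appears in $G_R(v|_R)$ exactly when $R$ contains $r(u)$ and avoids all coordinates where $u$ and $v$ differ. This has probability
$$M[u,v]\,q^{|r(u)|}(1-q)^{|u-v|}.$$
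If $M[u,v]=1$ and $A\subseteq r(u)$, then $|u^A-v|=|u-v|+|A|$. Therefore
$$\begin{aligned}\mathbb E\,G_R(v|_R)&=\sum_uM[u,v]\sum_{A\subseteq r(u)}(-1)^{|A|}(1-q)^{|u^A-v|}F(u^A)\\&=\sum_w(DM)[w,v]\,(1-q)^{|w-v|}F(w)\\&=F(v).\end{aligned}$$

*Using at most $m$ labels.* Take $q=m/k$. If $|R|\le m$, output $(R,G_R)$. Otherwise, apply Lemma 4, after rescaling, to the function $G_R$ on $V|_R$. The result is unbiased, the law of $S$ depends only on $k$ and $m$, and
$$\max\|G\|\le C(k/m)^d\max\{1,|R|/m\}^{2d}.$$
Since $|R|$ is binomial with mean $m$,
$$\mathbb E\,e^{|R|/m}\le\exp\big(m(e^{1/m}-1)\big)\le e^{e-1}.$$
Thus $\mathbb E\max\{1,|R|/m\}^{4d}\le C$, which gives the second moment bound. ∎

### A.5 Upper Bounds on the Risk

*Proof of Theorems 5 and 7.* For Theorem 5, use Lemma 4 with $V=\mathbb C|_x$. For Theorem 7, use Lemma 6 with a maximum class $V\supseteq\mathbb C|_x$. Recall that $K(x,\cdot)$ is defined on all of $\{0,1\}^k$.

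In Step 2, conditionally on $S$ and $h_t$, the vector $x$ has law $\mathcal D^k$. So $S$, $x$ and $h_t$ are independent. Given $x$ and $h_t$, the pair $(S,G)$ therefore has the law of the simulator, and
$$\mathbb E[\Psi_t\mid x,h_t]=K(x,h_t|_x).$$
In both Steps 1 and 2 we obtain $\mathbb E\Psi_t=p$ and $\mathbb E\|\Psi_t\|^2\le C/w_t$. The vectors $\Psi_t$ are independent, so
$$\mathbb E\|\widehat p-p\|^2\le\frac1{n_s(k)^2}\sum_{t:\,w_t>0}w_t^2\cdot\frac C{w_t}=\frac C{n_s(k)}.$$
Also,
$$\|\widehat f-\bar f\|_1=\sum_j|\widehat p_j-p_j|\le\sqrt J\,\|\widehat p-p\|.$$
Together with $J\le Ck^d$ and Lemma 3, this proves (2).

For (3), take
$$k=\Big\lfloor\min\big\{n^{1/(d+2\alpha)},\ (nm^{2s})^{1/(d+2s+2\alpha)}\big\}\Big\rfloor\ge1.$$
Then $n_s(k)\ge k^{d+2\alpha}$, so the right side of (2) is at most $Ck^{-\alpha}$. ∎

### A.6 Lower Bounds for Fixed Designs

We use the following form of Assouad's lemma. For $\sigma\in\{\pm1\}^Q$, let $\sigma^j$ be $\sigma$ with sign $j$ reversed.

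**Lemma 11.** *Let $f_\sigma=1+\gamma\sum_{j=1}^Q\sigma_j\varphi_j$ be densities, where the $\varphi_j$ have disjoint supports and $\|\varphi_j\|_1=\beta$. Let $P_\sigma$ be the law of the data under $f_\sigma$. If $\frac1Q\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le\frac12$ for every $\sigma$, then every estimator has $\max_\sigma\mathbb E_\sigma\|\widehat f-f_\sigma\|_1\ge\gamma\beta Q/2$.*

*Proof.* On the support of $\varphi_j$, the errors of any $\widehat f$ against $f_\sigma$ and $f_{\sigma^j}$ sum to at least $2\gamma\beta$. Their expectations under $P_\sigma$ and $P_{\sigma^j}$ therefore sum to at least $2\gamma\beta(1-\mathrm{TV}(P_\sigma,P_{\sigma^j}))$. Sum over $j$ and average over $\sigma$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. ∎

*Proof of Theorem 8.* The function $u^2\log(e/u)$ increases on $(0,1]$, so $\widetilde n$ is nonincreasing in $k$. Replacing $k$ by $4k$, we may assume that $4$ divides $k$.

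*The priors.* Let $\psi$ vanish outside $[0,1]$ and linearly interpolate the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. Then $\int\psi=0$, $\int|\psi|=1/2$, and $\psi$ is $4$-Lipschitz. For $j\in\{k/4,\dots,3k/4-1\}^d$, put
$$\varphi_j(\theta)=\prod_{l=1}^d\psi(k\theta_l-j_l).$$
In the notation of Lemma 11, $Q=(k/2)^d$ and $\beta=(2k)^{-d}$.

Let $\gamma=c_0k^{-\alpha}$, with $c_0\le\min\{1/2,\,L/(4d)\}$. Each $f_\sigma$ is a density and is at least $1/2$. Each $\varphi_j$ vanishes on the boundary of its box, so for $\rho=\rho(h_\theta,h_{\theta'})$,
$$|f_\sigma(\theta)-f_\sigma(\theta')|\le\gamma\min\{2,\,4kd\rho\}\le4d\gamma(k\rho)^\alpha\le L\rho^\alpha .$$

*The divergence of one task.* Fix $j$, and consider a task with $m$ examples. Its points in the block $\{l\}\times[0,1]$ cut $[0,1]$ into intervals. The labels reveal exactly which product of these intervals contains $\theta$. Bound KL by $\chi^2$ and use $f_{\sigma^j}\ge1/2$. The divergence given the points is at most
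$$8\gamma^2\prod_{l=1}^dZ_l,\qquad Z_l=\sum_{I}\frac1{|I|}\Big(\int_I\psi(kz-j_l)\,dz\Big)^2,$$
where $I$ ranges over the intervals of block $l$.

If $m<d$, some block has no point, and the product is zero. Suppose then that $m\ge d$. The quantity $Z_l$ is the squared $L_2$ norm of a conditional expectation. It is therefore at most $1/k$, and it can only increase when points are added. We may thus give every block $m$ independent uniform points, which makes the $Z_l$ independent.

Suppose $m\le k$, and let $W=[j_l/k,(j_l+1)/k]\subseteq[\frac14,\frac34]$. Since $\int\psi=0$, an interval $I$ contributes only if one of its endpoints is a sample point in $W$. Its contribution is then at most
$$\frac{\min\{|I|,1/k\}^2}{|I|}\le k^{-2}\min\{k,1/|I|\}.$$
Condition on the position of one sample point in $W$, and let $U$ be the length of the interval on a given side of it. Then $\Pr(U\le a)\le4ma$ for all $a>0$. This follows from a union bound when $a<1/4$, and is trivial otherwise. Hence
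$$\mathbb E\min\{k,1/U\}\le\int_0^k\min\{1,4m/z\}\,dz\le4m\log(ek/m).$$
The expected number of points in $W$ is $m/k$, and each has two adjacent intervals. With $u=\min\{1,m/k\}$, we get
$$\mathbb EZ_l\le\frac8k\,u^2\log(e/u).$$
This also holds for $m>k$, because $Z_l\le1/k$.

*Conclusion.* Summing over the independent tasks,
$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le8^{d+1}\gamma^2k^{-d}\,\widetilde n(k)\le8^{d+1}c_0^2.$$
For small enough $c_0$ this is at most $1/2$, and Lemma 11 gives risk at least $4^{-d}\gamma/2$. ∎

*Proof of Corollary 9.* The upper bound is trivial if $k_*=1$. Otherwise, apply Theorem 7 with $k=k_*-1$, for which $n_d(k)>k^{d+2\alpha}$.

For the lower bound, note that $E_0$ satisfies Assumption 2, and take $k=\lceil k_*\log(en)\rceil$. If $k\ge n$, then $\widetilde n(k)\le n\le k^{d+2\alpha}$. If $k<n$, then $\log(e/u_t)\le\log(en)$ for all tasks in the sum, so
$$\widetilde n(k)\le n_d(k_*)\log^d(en)\le k^{d+2\alpha}.$$
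In both cases Theorem 8 applies.

For equal sample sizes, the definition of $k_*$ gives
$$k_*=\Big\lceil\min\big\{n^{1/(d+2\alpha)},\ (nm^{2d})^{1/(3d+2\alpha)}\big\}\Big\rceil,$$
which proves the last claim. ∎

*Proof of (5).* On $(0,1]$ we have $u^2\log(e/u)\le\min\{1,2u^{3/2}\}$. Hence $\widetilde n(k)\le n\min\{1,2(m/k)^{3/2}\}$. Apply Theorem 8 with $k=\lceil n^{1/(d+2\alpha)}\rceil$ and with $k=\lceil(2nm^{3/2})^{1/(d+2\alpha+3/2)}\rceil$. ∎

### A.7 The Optimal Use of a Budget

*Proof of Theorem 10.* Write $\kappa=N^{1/(d+1+2\alpha)}$ and $k=\lceil\kappa\rceil$, so that $k\le\min\{2\kappa,N\}$.

*Upper bound.* Take $m=k$ and $n=\lfloor N/k\rfloor\ge N/(2k)$. If $k<d$, then $N$ is bounded by a constant and the claim is trivial. Otherwise $n_s(k)=n$, and (2) gives risk at most
$$C\Big(k^{-\alpha}+\sqrt{k^{d+1}/N}\Big)\le C\kappa^{-\alpha}.$$

*Other values of $m$.* If $m=\tau\kappa$ and $nm\le N$, then
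$$n\le\kappa^{d+2\alpha}/\tau,\qquad nm^{3/2}\le\tau^{1/2}\kappa^{d+2\alpha+3/2}.$$
Use the first term of (5) when $\tau\ge1$, and the second when $\tau<1$.

*Lower bound: the environment.* Let $\mathcal D$ be uniform on $[d]\times[k]\times\{0,1\}$. For $a\in[k]^d$ and $b\in\{0,1\}^d$, let $h_{a,b}$ be the indicator of the $d$ points $(l,a_l,b_l)$, $l\in[d]$. No two points in the same block $l$ are shattered, so the VC dimension is at most $d$. Distinct classifiers are at distance at least $1/(dk)$.

Let $\pi_0$ be uniform. For $\sigma\in\{\pm1\}^{[k]^d}$, put
$$f_\sigma(h_{a,b})=1+\gamma\,\sigma_a(-1)^{b_1+\dots+b_d},\qquad\gamma=c_0k^{-\alpha},\qquad c_0=\min\{1/6,\ L/(2d)\}.$$
These densities satisfy Assumption 1. They have the form in Lemma 11, with $Q=k^d$ and $\beta Q=1$. Under each of them $a$ is uniform, and any $d-1$ of the bits $b_l$ are uniform and independent of $a$.

*Lower bound: a stronger oracle.* A *probe* $(t,l,i)$ returns the bit $b_l$ of task $t$ if $a_l=i$, which we call a hit. Otherwise it reports a miss. One probe determines the labels of both points $(l,i,0)$ and $(l,i,1)$. It therefore suffices to treat learners that make at most $N$ probes, with no repetitions. Call a task *complete* once all its $d$ blocks have been hit.

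For fixed $\sigma$, the likelihood of the transcript factors over tasks. An incomplete task has revealed at most $d-1$ bits. Given the transcript, each of its unfound positions $a_l$ is therefore uniform over the unprobed indices of its block.

It follows that the conditional law of each answer is the same for all $\sigma$, except for the bit returned by a hit that completes a task. At that moment $a$ is known, and the bit is Bernoulli with parameter $(1\pm\gamma)/2$. The sign is determined by $\sigma_a$ and the earlier bits.

Let $N_a$ be the number of completed tasks with position vector $a$. By the chain rule,
$$\mathrm{KL}(P_\sigma\|P_{\sigma^a})=\gamma\log\frac{1+\gamma}{1-\gamma}\cdot\mathbb E_\sigma N_a\le4\gamma^2\,\mathbb E_\sigma N_a .$$

*Lower bound: few tasks are completed.* Completion requires a hit in block $1$. Call a probe of block $1$ *early* if fewer than $k/2$ probes were previously made in that block of that task. An early probe hits with conditional probability at most $2/k$, so the expected number of early hits is at most $2N/k$. At most $2N/k$ tasks receive a probe of block $1$ that is not early. Hence $\sum_a\mathbb E_\sigma N_a\le4N/k$, and
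$$\frac1{k^d}\sum_a\mathrm{KL}(P_\sigma\|P_{\sigma^a})\le\frac{16c_0^2N}{k^{d+1+2\alpha}}\le\frac12 .$$
Lemma 11 gives $\mathcal B_{\rm query}(N)\ge\gamma/2\ge cN^{-\alpha/(d+1+2\alpha)}$. ∎
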